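# Seeking Stationarity in Federated Principal Component Analysis: A Tight Round Bound for Deterministic Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a deterministic algorithm for federated principal component analysis (PCA) can be guaranteed to reduce the KKT violation. Wang, Liu and Zhang proved that their algorithm FAPS reaches a squared violation of $O(1/N)$ in $N$ rounds from every common starting point. We show that the best possible rate, for $p$ components and data of spectral norm at most one, is $\Theta(p/N^2)$. The lower bound allows arbitrary local computation and arbitrary messages of $b$ bits. It requires a dimension $n$ divisible by eight, at least eight clients with $n/8$ samples each, and $b+np\le c\,n^2/N^9$ for an absolute constant $c$. A block Krylov protocol attains the rate with $n\times p$ messages of logarithmic precision. For $p=1$ a random start achieves $O(\log^4 n/N^4)$, so in dimension polynomial in $N$ the lower bound cannot come from a fixed distribution of inputs. We prove it with an adaptive adversary that steers products of orthogonal matrices while remaining consistent with all earlier messages.

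## 1. Introduction

Given a matrix $A\in\mathbb R^{n\times m}$ with $n$ features and $m$ samples, PCA looks for a $p$-dimensional subspace that captures the most variance:
$$
\min_{Z\in\mathcal S_{n,p}}\ -\tfrac12\operatorname{tr}(Z^\top AA^\top Z),\qquad \mathcal S_{n,p}=\{Z\in\mathbb R^{n\times p}: Z^\top Z=I_p\}.
$$
The first-order stationary points are the zeros of the *KKT violation*
$$
r_A(Z)=\|(I-ZZ^\top)AA^\top Z\|_{\mathrm F}.
$$

Wang, Liu and Zhang (2020) proposed FAPS, a federated algorithm in which the clients agree on a subspace instead of a basis. For large enough penalties and accurate enough local solves, their convergence theorem gives
$$
\min_{k<N} r_A(Z^{(k)})^2\le C/N \tag{1}
$$
from every common starting point. The constant $C$ depends on the data and the parameters.

Between rounds, each client of FAPS approximately solves an eigenvalue problem, and it then sends a nonlinear function of its data. Lower bounds for matrix-vector methods therefore do not limit this kind of algorithm. We ask how far (1) can be improved when the clients may compute and send anything they like.

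### 1.1 Federated Setting

The data are split as $A=[A_1\ \cdots\ A_d]$, and client $i$ holds $A_i\in\mathbb R^{n\times m_i}$. We normalize by $\|A\|_2\le1$.

**Definition 1 (Protocol).** An *$(N,b)$-protocol* runs for $N\ge1$ rounds. In each round the clients $1,\dots,d$, in this order, each send a string of $b\ge1$ bits to the center. Each string is a Borel function of the sender's data and all earlier strings. The center produces iterates $Z^{(0)},\dots,Z^{(N)}\in\mathcal S_{n,p}$ as functions of the strings.

Local computation and broadcasts from the center are free, and simultaneous messages are a special case. Some limit on precision is necessary, since one exact real number can encode a whole matrix.

With a fixed start and floating-point messages, the definition covers FAPS, subspace iteration and LocalPower (Li et al., 2021). Any guarantee that holds for every start is, in particular, a guarantee for a fixed start.

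### 1.2 Overview of Related Works

The closest earlier results concern matrix-vector products with $p=1$. Kuczyński (1986) showed that, in large dimension, Krylov methods need order $1/\epsilon$ steps in the worst case to find an eigenpair with residual $\epsilon$, and that this many suffice. Chou (1987) showed that other deterministic choices of products are essentially no better. Traub and Woźniakowski (1992) survey both results.

Random starts were analyzed by Kuczyński and Woźniakowski (1992). Simchowitz et al. (2018) and Bakshi and Narayanan (2023) proved randomized matrix-vector lower bounds for dominant eigenvectors. Kacham and Woodruff (2023) treated rounds of linear measurements. All these works restrict how the matrix is accessed.

In the distributed setting, Garber et al. (2017) and Alimisis et al. (2021) gave PCA algorithms that save rounds or bits. Boutsidis et al. (2016) proved communication lower bounds of order $dnp$ words for low-rank approximation, which is the cost of one round of FAPS. Arjevani and Shamir (2015) proved round lower bounds for convex problems under a structural restriction on the vectors that a machine may compute. We know of no published lower bound of order $1/\epsilon$ on the rounds needed for PCA stationarity with unrestricted messages.

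Our proof borrows several ideas.

- Dividing the links of a tridiagonal matrix between two groups of machines follows Arjevani and Shamir (2015).
- Our links are the $2\times2$ reflections of Cantero et al. (2003), chosen to produce the classical Kac matrix. We analyze them by a positive commutator argument in the spirit of Mourre (1981).
- Maintaining large sets of inputs, and fixing whatever has become predictable, is the method of Raz and McKenzie (1999) and Göös et al. (2017).
- Mixing of products of large subsets of a group was studied by Gowers (2008) and, for compact Lie groups, by Ellis et al. (2024). The version we need is approximate in the spectral norm and is proved here.

### 1.3 Our Contributions

Our main result is Theorem 8. Under the size conditions in Assumption 7, every deterministic protocol has an input on which all its iterates satisfy $r_A(Z^{(k)})^2\ge 2^{-22}p/N^2$. A block version of the classical Krylov bound gives the matching estimate $9p/N^2$ (Theorem 9). Thus, with a constant independent of the dimension, the exponent in (1) can be raised from one to two and no further.

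The lower bound holds in dimension polynomial in $N$. It permits messages of $c\,n^2/N^9$ bits, whereas $O(n^2\log(ndN))$ bits let each client send its Gram matrix accurately in one round.

Two standard approaches are unavailable. A good iterate has a short certificate, namely the rounded products $A_iA_i^\top Z$, so one cannot argue that solutions are hard to verify. For $p=1$, a random start beats the bound on every fixed input (Proposition 11), so one cannot use a fixed hard distribution either.

Our main tool is a steering property (Proposition 6). Four clients hold one orthogonal matrix each. After they have spoken, an adversary can still prescribe the action of their product on any small subspace that is orthogonal to what has already been fixed.

### 1.4 Notations

We call the elements of $\mathcal S_{s,k}$ *frames* and write $\mathcal O_s=\mathcal S_{s,s}$. The relation $X\perp Y$ means $X^\top Y=0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Chebyshev polynomial of degree $k$ is $T_k$, and $\log$ is the natural logarithm. For the lower bound we fix
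$$
s=n/8,\qquad K=4N+4,\qquad \delta=2^{-13}K^{-2},\qquad \kappa=\delta^2s. \tag{2}
$$

### 1.5 Organization

Section 2 introduces the hard family of data, and Section 3 develops the adversary. Section 4 states the complexity bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Cyclic Splitting Model

We first describe the data, and then identify subspaces that contain no approximate eigenvector.

### 2.1 Data on a Cycle

Divide $\mathbb R^n$ into eight blocks of size $s$. Let $J_0,\dots,J_7\in\mathcal S_{n,s}$ be their coordinate embeddings, and put $J_8=J_0$. Given $U_1,\dots,U_8\in\mathcal O_s$, define
$$
A_i=\tfrac12(J_{i-1}+J_iU_i),\qquad i=1,\dots,8. \tag{3}
$$
All other samples, including those of any further clients, are zero. The matrix $W=\sum_{i=1}^8J_iU_iJ_{i-1}^\top$ is orthogonal, and
$$
AA^\top=\tfrac14(2I+W+W^\top). \tag{4}
$$
In particular $\|A\|\le1$.

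We group the clients into two teams:
$$
(V_1,V_2,V_3,V_4)=\begin{cases}(U_1,U_2,U_3,U_4)&\text{for team 1},\\ (U_8^\top,U_7^\top,U_6^\top,U_5^\top)&\text{for team 2}.\end{cases}
$$
Let $M_1$ and $M_2$ be the two products $V_4V_3V_2V_1$. They carry block 0 to block 4 along the two halves of the cycle. Hence $\Xi=W^4+W^{-4}$ satisfies
$$
\Xi J_0=J_4(M_1+M_2),\qquad \Xi J_4=J_0(M_1+M_2)^\top. \tag{5}
$$

### 2.2 Subspaces without Approximate Eigenvectors

For $0\le l\le K$, let $\alpha_l=1-l/K$ and $\rho_l=(1-\alpha_l^2)^{1/2}$.

**Definition 2 (Chain).** A *chain* of length $\ell$ consists of vectors $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ in $\mathbb R^s$ that satisfy the following *links*. Link $0$ is $Mx_1=y_1$. For $1\le l<\ell$, link $l$ is
$$
Mx_l=-\alpha_ly_l+\rho_ly_{l+1},\qquad Mx_{l+1}=\rho_ly_l+\alpha_ly_{l+1}. \tag{6}
$$
Here $M$ alternates between $M_1$ and $M_2$ from one link to the next, starting with either.

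A family of chains is *orthonormal* if all its $x$-vectors are orthonormal and all its $y$-vectors are orthonormal. Its *interior* $\mathcal E\subset\mathbb R^n$ is spanned by the vectors $J_0x_l$ and $J_4y_l$ with $l<\ell$, over all its chains.

**Proposition 3.** *Let $\mathcal E$ be the interior of an orthonormal family of chains of length at most $K/2+1$. For all $z\in\mathcal E+W\mathcal E+W^2\mathcal E+W^3\mathcal E$ and $\theta\in[0,1]$,*
$$
\|(AA^\top-\theta I)z\|\ge\frac{\|z\|}{128K}.
$$

*Proof.* Fix a chain. Adding links $l-1$ and $l$ gives, for $1\le l<\ell$,
$$
(M_1+M_2)x_l=\rho_{l-1}y_{l-1}+K^{-1}y_l+\rho_ly_{l+1},
$$
where $\rho_0=0$. The coefficient matrix in (6) is symmetric and orthogonal. So the same identity holds for $(M_1+M_2)^\top$ with $x$ and $y$ exchanged. By (5), the vectors $e_l^\pm=(J_0x_l\pm J_4y_l)/\sqrt2$ satisfy
$$
\Xi e_l^\pm=\pm\big(\rho_{l-1}e_{l-1}^\pm+K^{-1}e_l^\pm+\rho_le_{l+1}^\pm\big),\qquad l<\ell.
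$$

Let $L\in\mathbb R^{\ell\times\ell}$ have subdiagonal $\rho_1,\dots,\rho_{\ell-1}$ and zeros elsewhere. For $1\le l\le K/2$ we have
$$
\rho_l^2-\rho_{l-1}^2=(\alpha_{l-1}+\alpha_l)/K\ge1/K.
$$
Hence, for every real $\lambda$ and every $a\in\mathbb R^\ell$ with $a_\ell=0$,
$$
\big\langle(L+L^\top-\lambda I)a,\ (L-L^\top)a\big\rangle=\|La\|^2-\|L^\top a\|^2\ge\|a\|^2/K.
$$
Since $\|L-L^\top\|\le2$, we get $\|(L+L^\top-\lambda I)a\|\ge\|a\|/(2K)$. Different chains and signs span orthogonal subspaces, so
$$
\|(\Xi-\lambda I)z\|\ge\|z\|/(2K) \tag{7}
$$
for all $z\in\mathcal E$ and all real $\lambda$.

The matrix $\Xi$ commutes with $W$ and preserves the sum of blocks 0 and 4. The images of this sum under $I,W,W^2,W^3$ are mutually orthogonal. Thus (7) holds for every $z$ in the statement.

Finally, (4) gives $\Xi=\varphi(AA^\top)$ with $\varphi(t)=2T_4(2t-1)$, which is $64$-Lipschitz on $[0,1]$. By the spectral theorem,
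$$
\|(\Xi-\varphi(\theta)I)z\|\le64\|(AA^\top-\theta I)z\|.
$$
Combining this with (7) completes the proof. ∎

## 3. Adversary Development

The adversary keeps a set of possible matrices for each client. Its aim is to place every iterate in a subspace covered by Proposition 3.

### 3.1 States

For $X,Y\in\mathcal S_{s,k}$, the *fiber* $\{V\in\mathcal O_s:VX=Y\}$ consists of the matrices $YX^\top+Y_\perp OX_\perp^\top$ with $O\in\mathcal O_{s-k}$. Here $X_\perp$ and $Y_\perp$ complete $X$ and $Y$ to orthonormal bases. Let $\mu_{X,Y}$ be the probability measure on the fiber induced by Haar measure on $O$.

By invariance, for each frame $X'\perp X$ and each Borel set $\mathcal A$,
$$
\mu_{X,Y}(\mathcal A)=\mathbb E_{Y'}\ \mu_{[X\,X'],[Y\,Y']}(\mathcal A), \tag{8}
$$
where $Y'\perp Y$ is a uniformly random frame of the same size as $X'$. The same holds with $Y'$ fixed and $X'$ random.

**Definition 4 (State).** A *state of order $k$* for a team consists of frames $X_0,\dots,X_4\in\mathcal S_{s,k}$ and Borel sets
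$$
\mathcal A_j\subset\{V\in\mathcal O_s:VX_{j-1}=X_j\},\qquad j=1,\dots,4,
$$
each of positive measure in its fiber. Its *deficiency* is
$$
\sum_{j=1}^4\log\frac1{\mu_{X_{j-1},X_j}(\mathcal A_j)}\ \ge0.
$$
A *refinement* appends equally many columns to all five frames and intersects each $\mathcal A_j$ with its new fiber. The state is *regular* if
$$
\mu_{[X_{j-1}\,x],[X_j\,y]}(\mathcal A_j)\le e^{\kappa}\,\mu_{X_{j-1},X_j}(\mathcal A_j) \tag{9}
$$
for all $j$ and all unit vectors $x\perp X_{j-1}$ and $y\perp X_j$.

For every choice of $V_j\in\mathcal A_j$, the team's product maps $X_0$ to $X_4$.

### 3.2 Restoring Regularity

**Lemma 5.**

*(i) For any $j\in\{0,\dots,4\}$ and any unit vector $v\perp X_j$, some refinement by one column appends $v$ to $X_j$ and does not increase the deficiency.*

*(ii) If a state is not regular, some refinement by one column lowers the deficiency by more than $\kappa$.*

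*Proof.* For (i), equation (8) provides a new column for $X_{j+1}$ such that the measure of $\mathcal A_{j+1}$ in its fiber does not decrease. Continue in this way up to $X_4$. Then use the symmetric form of (8) to go from $X_j$ down to $X_0$.

For (ii), append a pair $x,y$ that violates (9). Extend it in both directions as in (i). ∎

### 3.3 Steering a Product

Lemma 5 gives no control over where a new column leads. The next proposition gives complete control at both ends, at the price of a small rotation of one set. Its proof is in Appendix A.

**Proposition 6 (Steering).** *Suppose $\kappa\ge10$. Consider a regular state of order at most $s/2$ and deficiency at most $\kappa^2/2000$. Let $X\perp X_0$ and $Y\perp X_4$ be any two frames with $h$ columns, where $1\le h\le\kappa$. Then there is $\Theta\in\mathcal O_s$ with*
$$
\Theta X_2=X_2,\qquad \|\Theta-I\|\le176\,\delta,
$$
*and the following property. After $\mathcal A_2$ is replaced by $\Theta\mathcal A_2$, some refinement appends $X$ to $X_0$ and $Y$ to $X_4$, and increases the deficiency by at most $10$.*

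### 3.4 Adversary Description

To account for the rotations, each of the eight clients has a correction $\Gamma\in\mathcal O_s$. A matrix $V$ in its set *represents* the data obtained from (3) by using $\Gamma V$ in place of $V$.

**Algorithm 1 (Adversary).** Start with states of order zero, all sets equal to $\mathcal O_s$, all corrections equal to $I$, and no chains. In turns $t=1,\dots,2N+3$, act on team 1 if $t$ is odd and on team 2 if $t$ is even.

1. **Extend.** To each existing chain, of length $\ell$ say, add vectors $x_{\ell+1}$ and $y_{\ell+1}$, keeping the family orthonormal. Impose all the new links (6) on this team by one application of Proposition 6. Replace the correction of the client holding $V_2$ by $\Gamma\Theta^\top$. Skip this step if there are no chains.
2. **Answer.** If $t\le2N$, fix this team's four strings of round $\lceil t/2\rceil$, in speaking order. For each client, partition its set according to the string sent on the represented data, and keep a part of largest measure. The strings of clients beyond the eighth are determined by the earlier strings.
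3. **Absorb.** If $t\in\{2N+1,2N+2\}$, all iterates are already fixed. For every column $z$ of every iterate and $j=0,\dots,3$, apply Lemma 5(i) to ensure that
$$
J_j^\top z\in\operatorname{span}X_j\quad\text{(team 1)},\qquad J_{4+j}^\top z\in\operatorname{span}X_{4-j}\quad\text{(team 2)}.
$$
4. **Regularize.** Apply Lemma 5(ii) until the state is regular.
5. **Start chains.** Each refinement in steps 3 and 4 appended a vector $x$ to $X_0$ and a vector $y$ to $X_4$. Declare each such pair a new chain of length one.

## 4. Complexity Analysis

The lower bound holds under the following conditions on the problem size.

**Assumption 7.**

(i) The dimension $n$ is a multiple of $8$, there are $d\ge8$ clients, and $m_i\ge n/8$ for $i\le8$.

(ii) The message length satisfies $b+np\le c\,n^2/N^9$, where $c=2^{-98}$.

We have not optimized the constants or the exponent $9$.

**Theorem 8.** *Under Assumption 7, for every $(N,b)$-protocol there are data with $\|A\|\le1$ on which*
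$$
\min_{k=0,\dots,N}\ \big\|(I-Z^{(k)}Z^{(k)\top})AA^\top Z^{(k)}\big\|_{\mathrm F}^2\ \ge\ 2^{-22}\,\frac{p}{N^2}.
$$

The proof is in Appendix B. The matching upper bound is a block, finite-precision form of the estimate of Kuczyński (1986), and is proved in Appendix C.

**Theorem 9.** *If $Np\le n$ and $b\ge np\lceil\log_2(9Ndn)\rceil$, some $(N,b)$-protocol with simultaneous messages satisfies $r_A(Z^{(N)})^2\le9p/N^2$ whenever $\|A\|\le1$.*

**Corollary 10.** *Fix $\eta\in(0,1)$. Let $n$ be sufficiently large, let Assumption 7(i) hold, and suppose*
$$
np\lceil\log_2(9dn^2)\rceil\le b\le n^{2-\eta},\qquad n^{-\eta/10}\le\epsilon<2^{-11}.
$$
*Consider the least $N$ for which some $(N,b)$-protocol guarantees $\min_kr_A(Z^{(k)})\le\epsilon\sqrt p$ for all $\|A\|\le1$. It lies between $2^{-11}/\epsilon$ and $\lceil3/\epsilon\rceil$.*

*Proof.* If $N<2^{-11}/\epsilon$, then $(b+np)N^9\le2n^{2-\eta/10}\le cn^2$ for large $n$. Theorem 8 then rules out the guarantee. For $N=\lceil3/\epsilon\rceil$ we have $Np\le4n^{1-9\eta/10}\le n$, so Theorem 9 applies. ∎

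Determinism is essential in Theorem 8. The following consequence of standard Chebyshev filtering (compare Kuczyński and Woźniakowski, 1992) is also proved in Appendix C.

**Proposition 11.** *Let $p=1$ and $3\le N\le n$. There is an $N$-round protocol with a public random start and $b=O(n(N+\log(nd)))$ with the following property. For each $A$ with $\|A\|\le1$, it achieves $r_A(Z^{(N)})^2=O(\log^4n/N^4)$ with probability at least $1-n^{-1/2}$.*

**Remark 12.** Consider a deterministic streaming algorithm that makes $N$ passes over the samples with $b$ bits of memory. It yields an $(N,b)$-protocol whose strings are its memory contents. Theorem 8 therefore also bounds the number of passes.

## 5. Conclusions

For deterministic protocols in the range of Corollary 10, reaching $\epsilon$-stationarity in federated PCA takes $\Theta(1/\epsilon)$ rounds. Local eigenvalue solves, multipliers, masks and nearly quadratic messages improve on block Krylov iteration by at most a constant factor in the worst case. For $p=1$ and dimension polynomial in $1/\epsilon$, a random start saves almost a square root.

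These are asymptotic worst-case statements. They do not conflict with the speedups reported for FAPS from random starts. We have not determined whether FAPS itself attains the rate $N^{-2}$, or whether Theorem 8 holds with two to seven clients.

## Appendix A. Proof of the Steering Property

In this appendix $\kappa\ge10$, $s/2\le q\le s$ and $1\le h\le\kappa$. We write $\mu$ for Haar probability measure on $\mathcal O_q$. By (2), we have $h<q$ and $q-2\ge0.4s$.

We use the following published result. In the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$ (Anderson et al., 2010, Appendix F). The transport inequality of Otto and Villani (2000) therefore applies. It states that any probability measure $\nu$ on $SO(q)$ has a coupling $(V,\hat V)$ with Haar measure such that
$$
\mathbb E\|V-\hat V\|_{\mathrm F}^2\le\frac8{q-2}\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}). \tag{10}
$$

We also use three elementary facts.

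- A uniform unit vector $\xi\in\mathbb R^q$ satisfies $\Pr(v^\top\xi>t)\le e^{-qt^2/2}$ for each unit vector $v$ and $t\ge0$.
- The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points.
- The norm of a matrix $R$ is at most twice the maximum of $v^\top Ru$ over two such nets.

**Lemma 13.** *Let $V$ be uniform on a Borel set $\mathcal B\subset\mathcal O_q$ of positive measure. Then $V$ can be coupled with a random $\hat V\in\mathcal O_q$ such that $\hat VX$ is uniform on $\mathcal S_{q,h}$ for every fixed $X\in\mathcal S_{q,h}$, and*
$$
\mathbb E\|V-\hat V\|_{\mathrm F}^2\le\frac{20}{s}\log\frac1{\mu(\mathcal B)}.
$$

*Proof.* Let $\pi_\pm=\Pr(\det V=\pm1)$. Condition on the determinant and apply (10) on the corresponding component of $\mathcal O_q$. The average relative entropy is
$$
\sum_\pm\pi_\pm\log\frac1{2\pi_\pm\mu(\mathcal B)}\le\log\frac1{\mu(\mathcal B)}.
$$
Since $h<q$, the uniform measure on either component maps $X$ to a uniform frame. ∎

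**Lemma 14.** *If $S,S'\in\mathcal S_{q,h}$ and $\|S-S'\|\le\tau<1/2$, then some $\Theta\in\mathcal O_q$ satisfies $\Theta S=S'$ and $\|\Theta-I\|\le4\tau$.*

*Proof.* Put $R=S'S^\top+(I-S'S'^\top)(I-SS^\top)$. Then
$$
R-I=(S'-S)S^\top-S'(S'-S)^\top(I-SS^\top),
$$
so $\|R-I\|\le2\tau<1$. Let $\Theta=R(R^\top R)^{-1/2}$. The singular values of $R$ are within $2\tau$ of one, so $\|\Theta-R\|\le2\tau$. Moreover, $RS=S'$ and $R^\top S'=S$. Hence $R^\top RS=S$ and $\Theta S=S'$. ∎

The next lemma shows that two clients can carry a given frame close to most frames, while keeping their sets large.

**Lemma 15.** *Let $\mathcal A,\mathcal B\subset\mathcal O_q$ be Borel sets of positive measure. Suppose that $\mu_{x,y}(\mathcal A)\le e^\kappa\mu(\mathcal A)$ for all unit vectors $x,y$, and that $\mu(\mathcal B)\ge e^{-\kappa^2/2000}$. Fix $X\in\mathcal S_{q,h}$. Call $S\in\mathcal S_{q,h}$ reachable if some $X'\in\mathcal S_{q,h}$ satisfies*
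$$
\mu_{X,X'}(\mathcal A)\ge\mu(\mathcal A)/10,\qquad \mu_{X',S}(\mathcal B)\ge\mu(\mathcal B)/10. \tag{11}
$$
*Then the frames at spectral distance less than $22\delta$ from a reachable frame form an open set of uniform measure greater than $1/2$.*

*Proof.* The set is a union of open balls, so it is open. Let $U$ be uniform on $\mathcal A$. Independently, let $(V,\hat V)$ be the coupling of Lemma 13 for $\mathcal B$. Set
$$
X'=UX,\qquad S=VX',\qquad \hat S=\hat VX'.
$$
Then $\hat S$ is uniform. It suffices to show that, with probability greater than $1/2$, the frame $S$ is reachable and $\|S-\hat S\|\le21\delta$.

By (8), the frame $X'$ has density $\mu_{X,X'}(\mathcal A)/\mu(\mathcal A)$ with respect to the uniform measure. So the first inequality in (11) fails with probability at most $0.1$. Conditionally on $X'$, the same argument applies to the second inequality.

Let $\Delta=V-\hat V$. Lemma 13 gives
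$$
\mathbb E\|\Delta\|_{\mathrm F}^2\le\frac{\kappa^2}{100s}=\frac{\kappa\delta^2}{100}.
$$
Let $\mathcal L$ be the span of the right singular vectors of $\Delta$ with singular value above $\delta$, and let $P$ be the orthogonal projector onto $\mathcal L$. By Markov's inequality, $\dim\mathcal L\le\kappa$ with probability at least $0.99$.

Condition on such a pair $(V,\hat V)$. This does not change the law of $U$. For each unit vector $u\in\mathbb R^h$, the hypothesis on $\mathcal A$ and (8) show that $UXu$ has density at most $e^\kappa$ on the sphere. Thus, for each unit vector $v\in\mathcal L$,
$$
\Pr(v^\top UXu>5\delta)\le e^{\kappa-25q\delta^2/2}\le e^{-5.25\kappa}.
$$
Take a union bound over at most $81^\kappa\le e^{4.4\kappa}$ pairs of net points. It gives $\|PUX\|\le10\delta$, except with probability $e^{-0.85\kappa}<0.01$. Since $\|\Delta\|\le2$, we then have
$$
\|S-\hat S\|=\|\Delta UX\|\le\|\Delta(I-P)\|+2\|PUX\|\le21\delta.
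$$
The total failure probability is at most $0.22$. ∎

*Proof of Proposition 6.* Let $k$ be the order of the state and put $q=s-k$. Choose orthonormal bases for the complements of $X_0,\dots,X_4$. This identifies each $\mathcal A_j$ with a subset of $\mathcal O_q$, and $X,Y$ with frames in $\mathcal S_{q,h}$.

Apply Lemma 15 to $(\mathcal A_1,\mathcal A_2,X)$ and to $(\mathcal A_4^\top,\mathcal A_3^\top,Y)$. The second application is valid because (9) is invariant under transposition. Both resulting sets have measure greater than $1/2$, so they intersect. Hence there are frames $X',S,S',Y'$ with $\|S-S'\|<44\delta$ such that each of
$$
\mu_{X,X'}(\mathcal A_1),\qquad\mu_{X',S}(\mathcal A_2),\qquad\mu_{S',Y'}(\mathcal A_3),\qquad\mu_{Y',Y}(\mathcal A_4)
$$
is at least one tenth of the corresponding $\mu(\mathcal A_j)$.

Lemma 14 gives $\Theta$ with $\Theta S=S'$ and $\|\Theta-I\|\le176\delta$. Extend it by the identity on the span of $X_2$. By invariance,
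$$
\mu_{X',S'}(\Theta\mathcal A_2)=\mu_{X',S}(\mathcal A_2).
$$
Now append $X,X',S',Y',Y$ to the five frames. The deficiency grows by at most $4\log10<10$. ∎

## Appendix B. Proof of the Lower Bound

Since $K\le8N$, we have $\kappa=2^{-29}n/K^4\ge2^{-41}n/N^4$. Assumption 7 therefore implies
$$
4Kb\le\kappa^2/2000,\qquad 8Kp\le\kappa. \tag{12}
$$
In particular $\kappa\ge10$.

**Lemma 16.** *Under Assumption 7, Algorithm 1 can be carried out. After turn $t$, the following statements hold.*

*(a) Both states are regular.*

*(b) The chains form an orthonormal family and have length at most $t$. Their links hold for every choice of matrices from the current sets.*

*(c) The team that has just acted owns the last link of every chain. Its frames $X_0$ and $X_4$ span exactly the $x$-vectors and the $y$-vectors, respectively. Those of the other team span exactly the vectors that are not last in their chain.*

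*(d) Every matrix in a client's set represents data on which that client sends all the strings fixed for it so far.*

*Proof.* We first check that the size conditions hold at every stage reached.

A team has at most $4N$ strings fixed, and each raises its deficiency by at most $b\log2$. It is steered at most $N+1$ times, since there are no chains at the start of turn 1. Step 3 costs nothing. Thus the total increase of its deficiency is at most
$$
4Nb\log2+10(N+1)\le4Kb\le\kappa^2/2000.
$$
The deficiency starts at zero and is never negative. So each team undergoes at most $\kappa/2000$ refinements in step 4, summed over all turns. It undergoes at most $4(N+1)p=Kp$ refinements in step 3. By (12), the number of chains never exceeds
$$
\kappa/1000+2Kp\le\kappa/2.
$$
It follows that a steering step prescribes at most $\kappa$ columns. The number of $x$-vectors, which bounds the order of each state, is at most $(2N+3)\kappa/2\le s/2$. In particular there is always room for the new vectors in step 1.

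We now argue by induction on $t$. All four statements hold initially.

By (a), the team about to act has a regular state. By (c), the last vectors $x_\ell$ and $y_\ell$ of each chain are orthogonal to its frames $X_0$ and $X_4$, respectively. So are the newly chosen vectors. Let $X$ collect the vectors $x_\ell,x_{\ell+1}$ of all chains, and let $Y$ collect the corresponding right-hand sides of (6). Both are frames, so Proposition 6 applies. It imposes the new links, and it preserves the old ones because no existing column of a frame changes.

After step 1, the acting team's end frames span all the chain vectors. Any column appended to them in steps 3 and 4 is therefore orthogonal to all earlier chain vectors on the same side. Each new pair satisfies link 0. This proves (b) and (c).

Step 4 makes the acting team's state regular, and the other state is unchanged. This proves (a).

When $V$ is replaced by $\Theta V$, the represented data do not change, since $(\Gamma\Theta^\top)(\Theta V)=\Gamma V$. Every other operation only shrinks the sets, and step 2 keeps only matrices that produce the chosen string. This proves (d). ∎

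*Proof of Theorem 8.* Run Algorithm 1 and choose one matrix from each of the eight final sets. Let $A$ and $W$ be built from these matrices as in Section 2.1. Let $\tilde A$ and $\tilde W$ be built from the corrected matrices. Then $\|\tilde A\|\le1$. By Lemma 16(d) and induction over the strings, the protocol on input $\tilde A$ produces exactly the strings and iterates fixed by the adversary.

Each correction is a product of at most $N+1$ orthogonal matrices, each within $176\delta$ of $I$. Hence $\|\tilde W-W\|\le176(N+1)\delta=44K\delta$. By (4) and (2),
$$
\|\tilde A\tilde A^\top-AA^\top\|\le22K\delta\le\frac1{256K}. \tag{13}
$$

Let $\mathcal E$ be the interior of the final family of chains. Their lengths are at most $2N+3=K/2+1$. The last turn extends every existing chain. So $\mathcal E$ contains $J_0x$ and $J_4y$ for all chain vectors $x,y$ present after turn $2N+2$.

Let $z$ lie in the column span of an iterate, and let $0\le j\le3$. By step 3, $W^{-j}$ carries the component of $z$ in block $j$ into the span of $J_0X_0$, where $X_0$ is the frame of team 1 after turn $2N+1$. It carries the component in block $4+j$ into the span of $J_4X_4$, where $X_4$ is the frame of team 2 after turn $2N+2$. Both spans lie in $\mathcal E$, so
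$$
z\in\mathcal E+W\mathcal E+W^2\mathcal E+W^3\mathcal E.
$$
Proposition 3 and (13) now give, for all $\theta\in[0,1]$,
$$
\|(\tilde A\tilde A^\top-\theta I)z\|\ge\frac{\|z\|}{256K}\ge\frac{\|z\|}{2^{11}N}.
$$

Finally, fix an iterate $Z$. Rotating its columns does not change $r_{\tilde A}(Z)$, so we may assume that $Z^\top\tilde A\tilde A^\top Z$ is diagonal. Its diagonal entries $\theta_1,\dots,\theta_p$ lie in $[0,1]$. Writing $z_1,\dots,z_p$ for the columns of $Z$, we obtain
$$
r_{\tilde A}(Z)^2=\sum_{j=1}^p\|(\tilde A\tilde A^\top-\theta_jI)z_j\|^2\ge2^{-22}\frac p{N^2}.
$$
∎

## Appendix C. Proofs of the Upper Bounds

Write $C=AA^\top$. Both protocols use the following iteration, with a tolerance $\xi$ and a start $Q_1\in\mathcal S_{n,p}$.

In round $k$, client $i$ sends $A_iA_i^\top Q_k$. The entries lie in $[-1,1]$ and are rounded with error at most $\xi/(dn)$. The center adds the messages to obtain $Y_k$. If $k<N$, it chooses by a fixed rule a frame $Q_{k+1}\in\mathcal S_{n,p}$, orthogonal to $Q_1,\dots,Q_k$, such that the columns of $Y_k$ lie in the span of $Q_1,\dots,Q_{k+1}$.

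Put $Q=[Q_1\cdots Q_N]$ and $Y=[Y_1\cdots Y_N]$. Since $Np\le n$, we have $\|Y-CQ\|\le\xi$.

*Proof of Theorem 9.* For $N=1$ any frame will do, so let $N\ge2$. Take $\xi=1/(8N)$, for which $8Ndn+1$ grid points per entry suffice.

The symmetric part $H$ of $Q^\top Y$ satisfies $\|H-Q^\top CQ\|\le\xi$. So its $Np$ eigenvalues lie in $[-\xi,1+\xi]$. Form $\lfloor N/2\rfloor$ disjoint groups of $2p$ consecutive eigenvalues. One group lies within distance $(1+2\xi)/(N-1)$ of a single number $\theta$.

The span of the corresponding $2p$ eigenvectors contains a frame $G\in\mathcal S_{Np,p}$ whose last $p$ rows vanish. Output $Z=QG$. The columns of $YG$ lie in the span of $Q$, so $\|(I-QQ^\top)CZ\|\le\xi$. Therefore
$$
\|(C-\theta I)Z\|\le\|(H-\theta I)G\|+2\xi\le\frac{1+2\xi}{N-1}+2\xi\le\frac3N.
$$
The claim follows from $r_A(Z)\le\sqrt p\,\|(C-\theta I)Z\|$. ∎

*Proof of Proposition 11.* Take $Q_1$ uniform on the sphere and $\xi=9^{-N}n^{-3}$. Output $Qw$, where the unit vector $w$ and a scalar $\theta$ minimize $\|Yw-\theta Qw\|$.

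Put $k=N-1$ and $\gamma=(5\log_2n/k)^2$. We may assume $\gamma\le1$, since the claim is trivial otherwise. Let $\lambda$ be the largest eigenvalue of $C$, and let $g(t)=T_k(1+\gamma+t-\lambda)$. Then $|g|\le1$ on $[0,\lambda-\gamma]$, while
$$
g(\lambda)\ge\tfrac12(1+\sqrt\gamma)^k\ge\tfrac12\,2^{k\sqrt\gamma}\ge n^4.
$$
With probability at least $1-n^{-1/2}$, the component of $Q_1$ along a fixed top eigenvector has magnitude at least $1/n$. In that case $u=g(C)Q_1$ satisfies
$$
\|u\|\ge n^3,\qquad\|(C-\lambda I)u\|\le\gamma\|u\|+1.
$$

Let $E=(Y-CQ)Q^\top$. Then $\|E\|\le\xi$ and $(C+E)Q=Y$, so $\tilde u=g(C+E)Q_1$ lies in the span of $Q$. The coefficients of $T_k$ have absolute sum at most $3^k$, and both of its matrix arguments here have norm at most $3$. Hence $\|\tilde u-u\|\le k9^k\xi\le1$.

It follows that $\|\tilde u\|\ge n^3/2$ and $\|(C-\lambda I)\tilde u\|\le\gamma\|\tilde u\|+3$. By the choice of $w$,
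$$
r_A(Qw)\le\gamma+6n^{-3}+2\xi=O(\log^2n/N^2).
$$
∎

## References

F. Alimisis, P. Davies, B. Vandereycken and D. Alistarh. Distributed principal component analysis with limited communication. arXiv:2110.14391, 2021.

G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.

C. Boutsidis, D. P. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

M. J. Cantero, L. Moral and L. Velázquez. Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle. *Linear Algebra and its Applications*, 362, 2003.

A. W. Chou. On the optimality of Krylov information. *Journal of Complexity*, 3, 1987.

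D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.

D. Garber, O. Shamir and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17, 2008.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

J. Kuczyński. On the optimal solution of large eigenpair problems. *Journal of Complexity*, 2, 1986.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

X. Li, S. Wang, K. Chen and Z. Zhang. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021.

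E. Mourre. Absence of singular continuous spectrum for certain self-adjoint operators. *Communications in Mathematical Physics*, 78, 1981.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19, 1999.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. F. Traub and H. Woźniakowski. Perspectives on information-based complexity. *Bulletin of the American Mathematical Society*, 26, 1992.

L. Wang, X. Liu and Y. Zhang. Seeking consensus on subspaces in federated principal component analysis. arXiv:2012.03461, 2020.
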